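# THE STABILITY BOUNDARY OF ADAM'S DECAY RATES ON LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard bound on Adam's steps requires $\beta_2>\beta_1^2$. Below this curve, an adversary who chooses the gradients can make the steps grow geometrically. We ask when a fixed objective can do the same. On least-squares problems with condition number at most $\kappa$, the boundary is

$$\sqrt{\beta_2}=\beta_1\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

where the new factor is the convergence rate of conjugate gradients. Above this boundary, the normalized update in dimension $d$ has norm $O(\sqrt d)$, uniformly in time, initialization and base learning rate. Below it, there are sparse problems on which Adam starts at polynomial distance from the minimizer and reaches distance $e^{\Omega(d)}$ within $d$ steps. We determine the worst-case exponential growth rate exactly. For general smooth strongly convex objectives, we locate the critical condition number within a factor of four. We also show that in each fixed dimension the instability is transient: boundedness and convergence hold with no relation between the two decay rates.

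## 1 INTRODUCTION

Adam (Kingma & Ba, 2014) divides a moving average $m_t$ of gradients by the square root of a moving average $v_t$ of their squares (Algorithm 1). If $\beta_2>\beta_1^2$, the Cauchy–Schwarz inequality bounds this ratio for every gradient sequence. If $\beta_2<\beta_1^2$ and the stabilizer is zero, one nonzero gradient followed by zeros makes the ratio grow like $(\beta_1/\sqrt{\beta_2})^t$.

The AdamE paper (Anonymous, 2027, Theorem 1) uses this dichotomy to argue for dynamic decay rates. On a least-squares problem with learning rate $\lambda/\sqrt t$ and initial error $\Delta$, it gives

$$\mathbb E\|\theta_t-\theta_*\|\le\Delta+2C\sqrt d\,\lambda\sqrt t \tag{1}$$

for Adam when $\beta_2>\beta_1^2$. It also asserts that no polynomial bound of this form exists otherwise. The evidence offered is an adversarial gradient path. On a least-squares problem, however, the gradients respond to the steps. A large step changes the gradient, which raises $v_t$ and suppresses later steps.

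This raises a question: *for which decay rates can a least-squares problem itself make Adam's steps explode?*

**Algorithm 1** Adam

**Input:** $\theta_0\in\mathbb R^d$, learning rates $\lambda_t>0$, stabilizers $\varepsilon_t\ge0$. Set $m_0=v_0=0$.
**for** $t=1,2,\dots$ **do** (all operations are coordinatewise, with $0/0=0$)
  $g_t=\nabla f(\theta_{t-1})+\xi_t$ (gradient with noise $\xi_t$)
  $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$
  $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
  $u_t=m_t/(\sqrt{v_t}+\varepsilon_t)$ (normalized update)
  $p_t=\lambda_tu_t$, $\quad\theta_t=\theta_{t-1}-p_t$ (step)
**end for**

The answer depends on two numbers,

$$\rho=\frac{\beta_1}{\sqrt{\beta_2}},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

This paper makes three contributions.

- **The boundary on least squares.** Bound (1) holds when $\rho q<1$ and fails exponentially when $\rho q>1$ (Theorem 1). The worst-case growth factor per step is exactly $\max\{1,\rho q\}$ (Corollary 1).
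- **The mechanism.** Unusually large Adam steps must be nearly conjugate directions (Lemma 3). This gives the upper bound (Theorem 2). A wave travelling along a chain of coordinates gives the matching lower bound (Theorem 3).
- **Strongly convex objectives.** A bound with a dimension-free constant holds when $\rho(1-\kappa^{-1/2})<1$. A bound with an exponential constant always holds (Theorem 4), and it yields boundedness and convergence (Theorem 5).

## 2 RELATED WORK

**The condition $\beta_2>\beta_1^2$.** It appears in the convergence theorem of Zhang et al. (2022) and in the analysis of rank-one quadratics by Fong & Yang (2026). Dereich et al. (2026) prove uniform a priori bounds for strongly convex stochastic problems, and their main theorem also assumes it. Loh et al. (2026) construct trapping regions on quadratics for RMSProp, where $\beta_1=0$. Theorem 5 treats the complementary range $\beta_2\le\beta_1^2$. It assumes bounded noise, whereas Dereich et al. allow some growth with $\theta$.

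**Results outside that region.** Bounding the denominator below by the stabilizer avoids the condition, but makes the admissible learning rate depend on the stabilizer (Li et al., 2023). Our step bounds allow a zero stabilizer and arbitrarily large learning rates. In online learning, Nguyen (2025) studies discounted regret on both sides of the curve, and Heilman & Mohanty (2026) give counterexamples for all decay rates. Gould & Tanaka (2024) derive a continuous-time version of the adversarial growth rate and observe exponential growth in transformer training. To our knowledge, a boundary for this growth that depends on the conditioning has not been identified before.

**Classical ingredients.** Conjugate directions go back to Hestenes & Stiefel (1952). Our lower bound borrows a tridiagonal quadratic, on which information travels one coordinate per step, from the lower bounds for first-order methods (Nesterov, 2004, Section 2.1). The inverse of its Hessian is a multiple of the matrix of Kac et al. (1953).

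## 3 RESULTS ON LEAST-SQUARES PROBLEMS

Since (1) is known for $\beta_2>\beta_1^2$, we assume throughout that $0<\beta_1<1$ and $0<\beta_2\le\beta_1^2$. Thus $\rho\ge1$. Norms are Euclidean unless marked otherwise. Let $\mathcal Q_\kappa$ be the class of objectives

$$f(\theta)=\tfrac12(\theta-\theta_*)^\top H(\theta-\theta_*),\qquad (L/\kappa)I\preceq H\preceq LI,$$

with arbitrary dimension and arbitrary $L>0$. Up to additive constants, these are the least-squares objectives whose Hessian has condition number at most $\kappa$.

**Theorem 1** (Least-squares boundary). *Let $\lambda_t=\lambda/\sqrt t$ and $\varepsilon_t=\varepsilon\ge0$. Let the $\xi_t$ be independent $\mathcal N(0,\sigma^2I)$ vectors with $\sigma\ge0$, and put $\Delta=\|\theta_0-\theta_*\|$.*

*(a) If $\beta_2>q^2\beta_1^2$, there is $C=C(\beta_1,\beta_2,\kappa)$ such that $\mathbb E\|u_t\|^2\le C^2d$ for all $f\in\mathcal Q_\kappa$, all $\theta_0$ and all $t$. In particular, (1) holds.*

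*(b) If $\beta_2<q^2\beta_1^2$, there is $c'=c'(\beta_1,\beta_2,\kappa)>0$ with the following property. For every large $d$, and any given $\lambda,\varepsilon,\sigma$, there are $f\in\mathcal Q_\kappa$ on $\mathbb R^d$, a starting point with $\Delta\le\lambda d^3$, and a time $t\le d$ such that*

$$\mathbb E\|\theta_t-\theta_*\|\ge\lambda e^{c'd}.$$

The problem in the AdamE paper has sample gradient $(a^2+1)\theta-a\xi$ with $\xi\sim\mathcal N(0,1)$. There $\kappa=1$ and $q=0$, so (1) holds for **every** $\beta_2>0$. That paper's negative assertion is therefore false for Adam run with these gradients. Part (b) shows where a version of it becomes true.

For $\beta_2<\beta_1^2$, the transition occurs at

$$\kappa_c=\left(\frac{\beta_1+\sqrt{\beta_2}}{\beta_1-\sqrt{\beta_2}}\right)^2. \tag{2}$$

The AdamE paper lists $(0.9,\,0.7281)$ and $(0.95,\,0.9)$ as divergent pairs. Their critical condition numbers are about $1.4\times10^3$ and $2.1\times10^6$. On the curve $\beta_2=\beta_1^2$, part (a) applies for every $\kappa$.

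Theorem 1 is deduced from Theorems 2 and 3 in Appendix D.

## 4 THEORETICAL ANALYSIS

### 4.1 PRELIMINARIES

From now on, $f$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. We use the standard inequalities

$$\tfrac\mu2\|x'-x\|^2\le f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\le\tfrac L2\|x'-x\|^2.$$

The gradient change $y_t=\nabla f(\theta_{t-1})-\nabla f(\theta_t)$ satisfies $\|y_t\|\le L\|p_t\|$ and $\langle y_t,p_t\rangle\ge\mu\|p_t\|^2$.

The noise is an arbitrary sequence unless stated otherwise. The learning rates are nonincreasing. The stabilizers are nondecreasing and lie in $[\sqrt{1-\beta_2}\,\varepsilon,\ \varepsilon]$ for some $\varepsilon\ge0$. Put

$$c_t=\frac{1-\beta_1^t}{\sqrt{1-\beta_2^t}},\qquad c=c_1.$$

This is the update produced by a constant positive gradient when $\varepsilon=0$.

**Lemma 1** (Moment estimates). *The sequence $c_t$ increases to $1$. Coordinatewise, for $l\le s$,*

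$$|g_l|\le\frac{\beta_2^{-(s-l)/2}\sqrt{v_s}}{\sqrt{1-\beta_2}},\qquad |m_s|\le|g_s|+e_s,\quad\text{where } e_s=\sum_{k<s}\beta_1^{s-k}|g_k-g_{k+1}|.$$

Bias correction amounts to using the learning rate $\lambda_t/c_t$ and the stabilizer $\varepsilon\sqrt{1-\beta_2^t}$. By Lemma 1, our assumptions include it.

**Lemma 2** (Growth cap). *With $p_0=0$, we have $p_t=D_tp_{t-1}+a_t$, where $D_t$ is diagonal with entries in $[0,\rho]$ and $\|a_t\|\le\lambda_t\sqrt d$.*

### 4.2 ANALYSIS OF LARGE STEPS

Fix $R>\beta_1$. We compare each step with the scale

$$B_T=\max_{1\le t\le T}R^{T-t}\big(\lambda_t\sqrt d+\|\xi_t\|/L\big).$$

For exact gradients, a constant learning rate and $R\le1$, this is just $\lambda\sqrt d$.

Call $T$ a *record* if $p_T\ne0$ and $\|p_t\|\le R^{t-T}\|p_T\|$ for all $t\le T$. It suffices to prove a bound $\|p_T\|\le CB_T$ at records. Indeed, suppose $p_T\neq0$ and let $T'\le T$ maximize $R^{-t}\|p_t\|$. Then $T'$ is a record, and

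$$\|p_T\|\le R^{T-T'}\|p_{T'}\|\le CR^{T-T'}B_{T'}\le CB_T.$$

At a record, we rescale $\theta$ and $\lambda_t$ by one factor, and the gradients and stabilizers by another, so that $\|p_T\|=L=1$. This preserves $\kappa$ and $B_T/\|p_T\|$. The task is then to bound $B_T$ from below at every such *normalized record*.

**Lemma 3** (Large steps are nearly conjugate). *There is $K=K(\beta_1,\beta_2,R)\geq 1$ with the following property. Let $T$ be a normalized record, let $n\ge1$, and suppose that $\delta:=K^nB_T<1$. Then $T>n$, and:*

*(i) $\sum_i|p_{s,i}|\,|y_{t,i}|\le\delta$ whenever $T-n\le t<s\le T$.*

*(ii) The vectors defined by $\tilde p_{T-n}=p_{T-n}$ and $\tilde p_t=D_t\tilde p_{t-1}$ satisfy $\|\tilde p_t-p_t\|\le\delta$ for $T-n\le t\le T$.*

Informally, this explains the boundary. On a quadratic, $y_t=Hp_t$, so (i) says that the steps are nearly $H$-orthogonal. Their sum and their alternating sum then have almost equal $H$-norms, and so their Euclidean norms differ by a factor of at most about $\sqrt\kappa$. By (ii), each coordinate essentially keeps its sign and grows by at most $\rho$ per step. Apart from end effects, this makes the alternating sum smaller by the factor $(\rho-1)/(\rho+1)$. The two facts conflict when $\rho q<1$.

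The three lemmas are proved in Appendix A.

## 5 STABILITY ANALYSIS FOR QUADRATIC CASE

**Theorem 2** (Pathwise upper bound). *Let $f\in\mathcal Q_\kappa$ and $R>\max\{\beta_1,\rho q\}$. Then $\|p_T\|\le CB_T$ for all $T$, where $C$ depends only on $\beta_1,\beta_2,\kappa,R$.*

When $\rho q<1$, we may take $R<1$. Earlier noise and earlier learning rates are then forgotten geometrically.

**Theorem 3** (Matching lower bound). *Let $1<R<\rho q$. There are $N,n_0,C$, depending only on $\beta_1,\beta_2,\kappa,R$, with the following property. For every $n\ge n_0$, every $d\ge(N+1)n$ and every nonincreasing learning-rate schedule, there are $f\in\mathcal Q_\kappa$ on $\mathbb R^d$ and $\theta_0$ such that Adam with $\varepsilon=0$ and exact gradients satisfies*

$$\|\theta_0-\theta_*\|\le C\lambda_1n^{5/2},\qquad\|u_n\|\ge R^n/C.$$

*The Hessian has at most $N+3$ nonzero entries per row. For any given $\varepsilon$ and any given law of $(\xi_1,\dots,\xi_n)$, a sufficiently large multiple of $f$ gives $\mathbb E\|u_n\|\ge R^n/(2C)$.*

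The run starts from $m_0=v_0=0$ and the objective never changes. Coordinates ahead of a moving front see almost no gradient, so their updates grow by nearly $\rho$ per step. The updates decay in space by nearly $q$ per coordinate, and the front advances one coordinate per step.

**Corollary 1** (Exact growth rate). *Take exact gradients and $\lambda_t=\lambda$ or $\lambda/\sqrt t$. Let $U_t$ be the supremum of $\|u_t\|/\sqrt d$ over $f\in\mathcal Q_\kappa$ and $\theta_0$. Then*

$$\lim_{t\to\infty}U_t^{1/t}=\max\{1,\rho q\}.$$

The adversarial rate $\rho$ is thus approached only as $\kappa\to\infty$ when $\rho>1$. The proofs are in Appendices B–D.

## 6 CONVERGENCE ANALYSIS FOR STRONGLY CONVEX CASE

**Theorem 4** (Step bounds). *Let $f$ be smooth and strongly convex with condition number $\kappa$.*

*(a) For every $R\in(\beta_1,1)$, there is $C=C(\beta_1,\beta_2,R)$ such that $\|p_T\|\le\kappa^2C^dB_T$ for all $T$.*

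*(b) If $\rho(1-\kappa^{-1/2})<1$, there are $R\in(\beta_1,1)$ and $C$, depending only on $\beta_1,\beta_2,\kappa$, such that $\|p_T\|\le CB_T$ for all $T$.*

Consider exact gradients and a constant learning rate. Theorems 2, 3 and 4(a) show that the worst value of $\sup_t\|u_t\|$ over $\mathcal Q_\kappa$ in dimension $d$ is $\Theta(\sqrt d)$ if $\kappa<\kappa_c$ and $e^{\Theta(d)}$ if $\kappa>\kappa_c$.

The hypothesis of part (b) is $\kappa<\kappa_c/(1+1/\rho)^2$. For the whole strongly convex class, the critical condition number therefore lies between $\kappa_c/4$ and $\kappa_c$.

**Theorem 5** (Boundedness and convergence). *Let $f$ be smooth and strongly convex, and let $\theta_0$ be arbitrary.*

*(a) If the noise is bounded, and either $\varepsilon>0$ or $\inf_t\lambda_t>0$, then $\sup_t\|\theta_t\|<\infty$.*

*(b) If the gradients are exact, $\sum_t\lambda_t=\infty$ and $\lambda_{t+1}/\lambda_t\to1$, then for every $\varepsilon\ge0$,*

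$$\limsup_{t\to\infty}\|\theta_t-\theta_*\|\le C(\beta_1,\beta_2,\kappa,d)\,\lim_{t\to\infty}\lambda_t.$$

In particular, with $\lambda_t=\lambda/\sqrt t$, the noiseless runs of Theorem 3 return from their excursions and converge. Appendices E and F contain the proofs.

## 7 DISCUSSIONS

The lower bound is a worst-case statement. Its instances are finely tuned, and the scale needed to overcome a given stabilizer or noise level may be enormous. We make no claim that typical problems behave this way.

Two cases remain open. Exactly at $\rho q=1$, Corollary 1 shows that growth is subexponential, but we have not decided whether $U_t$ is bounded. For non-quadratic objectives, we have not closed the factor of four.

## 8 CONCLUSION

The curve $\beta_2=\beta_1^2$ describes what arbitrary gradient sequences can do to Adam. On least squares, the boundary is $\beta_2=q^2\beta_1^2$, because large steps must be nearly conjugate. Crossing it changes the worst update from order $\sqrt d$ to exponential in $d$, while in each fixed dimension the noiseless updates stay bounded in time.

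## APPENDIX A: PROOFS OF LEMMAS 1–3

Auxiliary symbols are local to each appendix. The constants in $O_n(\cdot)$ depend only on $n,\beta_1,\beta_2,\kappa,R$.

**Proof of Lemma 1.** Write

$$c_t^2=(1-\beta_1^t)\,\frac{1-\beta_1}{1-\beta_2}\cdot\frac{\sum_{k=0}^{t-1}\beta_1^k}{\sum_{k=0}^{t-1}\beta_2^k}.$$

The last fraction is a weighted mean of the first $t$ terms of the increasing sequence $(\beta_1/\beta_2)^k$. Hence $c_t$ increases, and its limit is $1$ by definition.

The bound on $g_l$ follows from $v_s\ge(1-\beta_2)\beta_2^{s-l}g_l^2$. The bound on $m_s$ follows from summation by parts:

$$m_s=(1-\beta_1^s)g_s+\sum_{k<s}(\beta_1^{s-k}-\beta_1^s)(g_k-g_{k+1}).\qquad\blacksquare$$

**Proof of Lemma 2.** Put $w_t=\sqrt{v_t}+\varepsilon_t$. Take $a_t=\lambda_t(1-\beta_1)g_t/w_t$, $D_1=0$, and

$$D_t=\operatorname{diag}\Big(\frac{\beta_1\lambda_tw_{t-1}}{\lambda_{t-1}w_t}\Big)\quad(t\ge2).$$

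The claim follows from $w_t\ge\sqrt{\beta_2}\,w_{t-1}$ and $|a_{t,i}|\le c\lambda_t\le\lambda_t$. If a denominator $w_{t,i}$ vanishes, then all gradients so far in that coordinate are zero, so the convention $0/0=0$ is consistent. ∎

**Proof of Lemma 3.** Put $\eta=B_T<1$ and $Q=\beta_2^{-1/2}$. Then $\rho\le Q$ and $1/R\le Q$. For $1\le t\le T$,

$$\|p_t\|\le R^{t-T},\qquad\lambda_t\sqrt d+\|\xi_t\|\le\eta R^{t-T},$$

and $R^{t-T}\le Q^n$ if $t\ge T-n$.

If $T\le n$, Lemma 2 gives $1=\|p_T\|\le nQ^{2n}\eta$. This contradicts $\delta<1$ once $K\ge2Q^2$. So $T>n$, and the same recursion gives $\|\tilde p_t-p_t\|\le nQ^{2n}\eta\le\delta$. This proves (ii).

For $k<T$, set $z_k=g_k-g_{k+1}=y_k+\xi_k-\xi_{k+1}$. Then

$$\|z_k\|\le(2+R)R^{k-T},\qquad\|e_s\|\le\frac{(2+R)\beta_1}{R-\beta_1}R^{s-T}\quad(s\le T).$$

Let $T-n\le t<s\le T$. Apply Lemma 1 to $m_s$ and to $g_s,g_t,g_{t+1}$. If $v_{s,i}>0$, we get

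$$|p_{s,i}||z_{t,i}|\le\lambda_s\frac{(|g_{s,i}|+e_{s,i})|z_{t,i}|}{\sqrt{v_{s,i}}}\le\frac{\lambda_s}{\sqrt{1-\beta_2}}\big(|z_{t,i}|+2Q^ne_{s,i}\big).$$

If $v_{s,i}=0$, then $p_{s,i}=0$. Summing over $i$ and using $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$ bounds the total by $C(\beta_1,\beta_2,R)Q^{3n}\eta$. Replacing $z_t$ by $y_t$ costs at most $\|p_s\|(\|\xi_t\|+\|\xi_{t+1}\|)\le2Q^{2n}\eta$. So (i) holds for $K$ large enough. ∎

## APPENDIX B: PROOF OF THEOREM 2

Choose $r\in(q,1)$ with $\rho r<R$. Since $r>q$,

$$\chi:=1-\sqrt\kappa\,\frac{1-r}{1+r}>0.$$

Put $\tau_n=\frac r{1-r}(\rho r/R)^n$, and fix $n$ with $(1+\sqrt\kappa)\tau_n\le\chi/2$. Let $T$ be a normalized record. We must bound $\delta=K^nB_T$ from below, so we may assume $\delta<1$.

**Conjugacy.** Define $A^\pm=\sum_{k=0}^n(\pm\rho r)^kp_{T-k}$. The two forms $(A^\pm)^\top HA^\pm$ have the same diagonal terms. Their cross terms are $O_n(\delta)$ by Lemma 3(i). Since $\kappa^{-1}I\preceq H\preceq I$,

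$$\|A^+\|\le\sqrt\kappa\,\|A^-\|+O_n(\sqrt\delta). \tag{3}$$

**Cancellation.** Let $h_k=\rho^k\tilde p_{T-k}$ for $0\le k\le n$. Extend this by $h_{-1}=0$ and $h_k=h_n$ for $k>n$. For $1\le k\le n$ we have $h_{k-1}=\rho^{-1}D_{T-k+1}h_k$, and this diagonal matrix has entries in $[0,1]$. Hence, in each coordinate, the increments $h_k-h_{k-1}$ are all nonnegative or all nonpositive. Define

$$X^\pm=\sum_{k\ge0}(\pm r)^kh_k=\frac1{1\mp r}\sum_{k\ge0}(\pm r)^k(h_k-h_{k-1}).$$

Coordinatewise, it follows that

$$|X^-|\le\frac{1-r}{1+r}|X^+|,\qquad|X^+|\ge|h_0|. \tag{4}$$

In particular, $\|X^+\|\ge1-\delta$.

**Comparison.** We have $\|h_n\|\le(\rho/R)^n$, so the terms with $k>n$ contribute at most $\tau_n$ to $X^\pm$. By Lemma 3(ii), $\|X^\pm-A^\pm\|\le\tau_n+O_n(\delta)$. Combining this with (3) and (4) gives

$$\chi(1-\delta)\le\chi\|X^+\|\le(1+\sqrt\kappa)\tau_n+O_n(\sqrt\delta)\le\chi/2+O_n(\sqrt\delta).$$

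Therefore $\delta$ is at least a positive constant depending only on $\beta_1,\beta_2,\kappa,R$. ∎

## APPENDIX C: PROOF OF THEOREM 3

Choose $a\in(0,q)$ and $\tau\in(1,\rho)$ with $a\tau=R$. Until Step 6, $\varepsilon=0$ and there is no noise.

**Step 1: realizable update sequences.** Consider one coordinate with $v_t>0$. Write

$$g_{t+1}=\sqrt{\beta_2v_t/(1-\beta_2)}\,\tan\phi,\qquad|\phi|<\pi/2.$$

Then $v_{t+1}=\beta_2v_t/\cos^2\phi$ and

$$u_{t+1}=\rho u_t\cos\phi+c\sin\phi. \tag{5}$$

Call a finite sequence $(z_t)$ *admissible* if $z_1=c$ and $0<z_{t+1}<\sqrt{\rho^2z_t^2+c^2}$. For such a sequence, the angle

$$\phi=\arcsin\frac{z_{t+1}}{\sqrt{\rho^2z_t^2+c^2}}-\arctan\frac{\rho z_t}{c}\in(-\pi/2,\pi/2)$$

takes $z_t$ to $z_{t+1}$ in (5). So every admissible sequence is the update sequence of gradients $h_1=1,h_2,\dots$ that depend continuously on it. Any positive multiple of these gradients gives the same updates.

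The sequence $(c_t)$ is admissible. It is produced by $g_t\equiv1$, so (5) gives the weak inequality. Equality would require $\tan\phi=c/(\rho c_t)$. This simplifies to $\sum_{k=1}^t\beta_1^k=\sum_{k=1}^t\beta_2^k$, which is false.

**Step 2: the target wave.** For $1\le j\le n$, set

$$\bar z_{1,j}=c,\qquad\bar z_{t,j}=c_t+\alpha\tau^ta^j\quad(t\ge2).$$

This is nondecreasing in $t$. Let $\mathcal Z$ be the compact convex set of triangular arrays $(z_{t,j})_{1\le t\le j\le n}$ with $z_{1,j}=c$ and $|z_{t,j}-\bar z_{t,j}|\le\omega\bar z_{t,j}$.

We choose $\alpha,\omega\in(0,1/2)$, independently of $n$, so that every column $(z_{t,j})_{t\le j}$ is admissible. Fix $t_0\ge2$ with $c_{t+1}\le\tau c_t$ for all $t\ge t_0$. For these $t$ and small $\omega$,

$$z_{t+1,j}\le\frac{1+\omega}{1-\omega}\,\tau z_{t,j}<\rho z_{t,j}.$$

For $t\le t_0$, we have $|z_{t,j}-c_t|\le\omega+2\alpha\tau^{t_0}$. The finitely many remaining inequalities hold strictly for $(c_t)$, so they persist for small $\alpha$ and $\omega$.

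Let $h_{t,j}(z)$ be the gradients given by Step 1. They are continuous, hence bounded, on $\mathcal Z$.

**Step 3: the objective.** Let $J$ be the $n\times n$ tridiagonal matrix with off-diagonal entries $-a$ and diagonal $(1,1+a^2,\dots,1+a^2,1)$. Direct multiplication gives

$$(J^{-1})_{jk}=\frac{a^{|j-k|}}{1-a^2}.$$

The vector $(a^j)_j$ is a multiple of the first column of $J^{-1}$. Writing $\bar b=J\mathbf1$, we therefore have

$$(J\bar z_t)_j=\bar b_jc_t\quad(j\ge2). \tag{6}$$

Also $(1-a)^2\le\bar b_j\le1-a$. Put $b_{\min}=(1-a)^2/2$.

Attach $N$ *leaves* $w_{j,1},\dots,w_{j,N}$ to each *chain* coordinate $x_j$. For $b\in[b_{\min},1]^n$, define

$$f(x,w)=\frac12x^\top Jx+\frac12\sum_{j,l}w_{j,l}^2-\frac1N\sum_{j,l}b_jx_jw_{j,l}.$$

Any remaining coordinates are uncoupled and have curvature $1$.

By Gershgorin's theorem, the spectrum of $J$ lies in $[(1-a)^2,(1+a)^2]$. The coupling block has norm at most $N^{-1/2}$. So the Hessian has spectrum in

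$$\big[(1-a)^2-N^{-1/2},\ (1+a)^2+N^{-1/2}\big].$$

Since $a<q$, we can fix $N$, independently of $n$, so that this interval is positive and its endpoints have ratio at most $\kappa$.

Choose $\theta_0$ so that the initial gradient is $G$ on every leaf and $\delta>0$ on every other coordinate. Here

$$\nu=\frac{\omega(1-a^2)}{2n},\qquad G=\frac{8n\lambda_1}{\nu\sqrt{1-\beta_2}},$$

and $\delta$ will be small. Choose $n_0\ge 2$ so that $\nu\le b_{\min}/(2N)$ for $n\ge n_0$. Since $G=O(\lambda_1n^2)$, we have $\|\theta_0-\theta_*\|\le C\lambda_1n^{5/2}$.

By symmetry, the leaves at $j$ share one gradient $G_{t,j}$ and one update $\gamma_{t,j}$. Let $g_{t,j}$ and $u_{t,j}$ refer to the chain. The gradients evolve by

$$g_{t+1,j}=g_{t,j}-\lambda_t\big((Ju_t)_j-b_j\gamma_{t,j}\big), \tag{7}$$

$$G_{t+1,j}=G_{t,j}-\lambda_t\big(\gamma_{t,j}-b_ju_{t,j}/N\big). \tag{8}$$

For $j>t$, the right sides involve only sites with index at least $t$. The triangle $t\le j$ is therefore a closed system.

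**Step 4: control of the leaves.** Given $z\in\mathcal Z$, set

$$b_1=\bar b_1,\qquad b_j=\bar b_j+\frac{\delta(h_{2,j}(z)-1)}{\lambda_1c}\quad(j\ge2). \tag{9}$$

For small $\delta$, these values lie in $[b_{\min},1]$ for all $z$. Define $G_{t,j}(z)$ and $\gamma_{t,j}(z)$ for $t\le j$ by Adam's recursion and (8), with $z$ in place of $u$. We claim that

$$G_{t,j}\ge G/2,\qquad|\gamma_{t,j}-c_t|\le\nu\bar z_{t,j}. \tag{10}$$

This is clear for $t=1$. Suppose it holds at all times $s<t$. Then $\gamma_{s,j}>0$, and

$$-2\bar z_{s,j}\le\gamma_{s,j}-\frac{b_jz_{s,j}}N\le c_s+\Big(\nu-\frac{b_{\min}}{2N}\Big)\bar z_{s,j}\le c_s\le\min\{1,\bar z_{s,j}\}.$$

Thus, for all $s\le t$,

$$G_{s,j}\ge G-n\lambda_1\ge G/2,\qquad|G_{s,j}-G|\le E:=2n\lambda_1\bar z_{t,j}.$$

Let $m,v$ be the leaf's moments at time $t$. By the triangle inequality, $m$ is within $E$ of $(1-\beta_1^t)G$, and $\sqrt v$ is within $E$ of $\sqrt{1-\beta_2^t}\,G$. Hence $|m-c_t\sqrt v|\le2E$. Since $\sqrt v\ge\sqrt{1-\beta_2}\,G/2$,

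$$|\gamma_{t,j}-c_t|\le\frac{4E}{\sqrt{1-\beta_2}\,G}=\nu\bar z_{t,j}.$$

This proves (10). All denominators are positive, so $\gamma_{t,j}(z)$ is continuous.

**Step 5: an exact trajectory.** For $2\le t\le n$, define $\zeta_t(z)\in\mathbb R^n$ by $\zeta_{t,j}=0$ for $j\le t$ and

$$\zeta_{t,j}=b_j\gamma_{t,j}-\bar b_jc_t+\frac{\delta(h_{t,j}-h_{t+1,j})}{\lambda_t}\quad(j>t).$$

By (9), (10) and $\bar z_{t,j}\ge c$, we can take $\delta$ so small that $|\zeta_{t,j}|\le2\nu\bar z_{t,j}$ throughout $\mathcal Z$. Define

$$\Phi(z)_{1,j}=c,\qquad\Phi(z)_{t,j}=\bar z_{t,j}+(J^{-1}\zeta_t(z))_j\quad(2\le t\le j).$$

Since $a^{|j-k|}\bar z_{t,k}\le\bar z_{t,j}$ for all $j,k$,

$$|(J^{-1}\zeta_t)_j|\le\frac{2\nu n}{1-a^2}\bar z_{t,j}=\omega\bar z_{t,j}.$$

So $\Phi$ maps the nonempty compact convex set $\mathcal Z$ continuously into itself. By Brouwer's theorem, it has a fixed point $z$. Use $b=b(z)$ in the objective.

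At this fixed point,

$$\delta h_{t+1,j}=\delta h_{t,j}-\lambda_t\big((Jz_t)_j-b_j\gamma_{t,j}\big)\quad(j>t).$$

For $t\ge2$ this follows from (6) and the definition of $\zeta_t$. For $t=1$ it is (9). Comparing with (7) and (8), induction on $t$ shows that the actual run has $g_{t,j}=\delta h_{t,j}$, $u_{t,j}=z_{t,j}$ and the leaf values of Step 4, for all $j\ge t$. In particular,

$$\|u_n\|\ge z_{n,n}\ge(1-\omega)\alpha(\tau a)^n\ge\alpha R^n/2.$$

**Step 6: stabilizer and noise.** Adam on $Sf$ with $(\varepsilon_t,\xi_t)$ has the same iterates as Adam on $f$ with $(\varepsilon_t/S,\xi_t/S)$. Every coordinate of $\nabla f(\theta_0)$ is nonzero, so every denominator in the run above is positive. Hence, for each noise realization, $u_n$ converges to its unperturbed value as $S\to\infty$. Fatou's lemma gives the last assertion. ∎

## APPENDIX D: PROOFS OF THEOREM 1 AND COROLLARY 1

**Theorem 1(a).** Fix $R\in(\max\{\beta_1,\rho q\},1)$. Constants below depend only on $\beta_1,\beta_2,\kappa$. Bound the maximum in $B_t^2$ by a sum, and use $\lambda_l\le(t-l+1)\lambda_t$ for $l\le t$. This gives

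$$\mathbb EB_t^2\le Cd\,(\lambda_t^2+\sigma^2/L^2). \tag{11}$$

If $\sigma\le L\lambda_t$, Theorem 2 and (11) give $\mathbb E\|u_t\|^2\le Cd$. For $t\le3$, the same bound follows from the first inequality of Lemma 1.

Now let $t\ge4$ and $\sigma>L\lambda_t$. Put $M_i=\max_{0\le k\le2}|g_{t-k,i}|$. Expanding $m_t$ back to $m_{t-3}$ and applying Lemma 1 yields

$$|u_{t,i}|\le C\,(1+e_{t-3,i}/M_i).$$

Given the past, each $g_{s,i}$ is Gaussian with variance $\sigma^2$. It therefore lies in $[-x\sigma,x\sigma]$ with probability at most $x$. Let $\mathcal F$ be generated by $\xi_1,\dots,\xi_{t-3}$. Conditioning three times gives $\mathbb P(M_i\le x\sigma\mid\mathcal F)\le x^3$, so

$$\mathbb E[M_i^{-2}\mid\mathcal F]\le\sigma^{-2}\int_0^\infty\min\{1,s^{-3/2}\}\,ds=3\sigma^{-2}.$$

The vector $e_{t-3}$ is $\mathcal F$-measurable. Hence

$$\mathbb E\|u_t\|^2\le Cd+C\sigma^{-2}\,\mathbb E\|e_{t-3}\|^2.$$

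By Theorem 2, $\|g_l-g_{l+1}\|\le CLR^{l-t}B_t$ for $l<t$. Since $R>\beta_1$, this gives $\|e_{t-3}\|\le CLB_t$. By (11), $\mathbb E\|e_{t-3}\|^2\le Cd\sigma^2$, which proves the moment bound. Summing the steps, with $\sum_{s\le t}s^{-1/2}\le2\sqrt t$, gives (1).

**Theorem 1(b).** Fix $R\in(1,\rho q)$ and apply Theorem 3 with $n=\lfloor d/(N+1)\rfloor$. For large $d$, we have $\Delta\le\lambda d^3$ and

$$\mathbb E\|\theta_n-\theta_{n-1}\|\ge\frac{\lambda R^n}{2C\sqrt n}.$$

At one of the times $n-1$ and $n$, the expected error is at least half of this. ∎

**Corollary 1.** For every $R>\max\{1,\rho q\}$, Theorem 2 gives $U_t\le CR^t\sqrt t$. In one dimension, letting $\theta_0\to\infty$ shows that $U_t\ge c_t\ge c$. If $1<R<\rho q$, Theorem 3 gives $U_t\ge R^t/(C\sqrt{(N+1)t})$ for large $t$. Taking $t$-th roots proves the claim. ∎

## APPENDIX E: PROOF OF THEOREM 4

In both parts, $T$ is a normalized record, and we bound $\delta=K^nB_T$ from below. We may assume $\delta<1$.

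**Part (a).** Take $n=d$. We show that $\delta\ge\rho^{-2d}/(4\kappa^2d^2)$, which suffices. We may assume $\delta\le\rho^{-d}/4$. Lemma 3(ii) then gives, for $T-d\le t\le T$,

$$\|p_t\|\ge\rho^{-d}(1-\delta)-\delta\ge\rho^{-d}/2.$$

Since $\langle p_t,y_t\rangle\ge\|p_t\|^2/\kappa$, some coordinate $i=i(t)$ has $|p_{t,i}||y_{t,i}|\ge\|p_t\|^2/(\kappa d)$. Both factors are at most $\|p_t\|$, so both are at least $\|p_t\|/(\kappa d)$.

The window contains $d+1$ times, so $i(t)=i(s)=i$ for some $t<s$. By Lemma 3(i),

$$\delta\ge|p_{s,i}||y_{t,i}|\ge\frac{\rho^{-2d}}{4\kappa^2d^2}.$$

**Part (b).** Choose $r\in(1-\kappa^{-1/2},\,1/\rho)$, and put

$$\chi=\frac{1+r}{\kappa(1-r)}-(1-r^2)>0,\qquad M=\frac3{\chi(1-r)}.$$

Fix $n\ge4M^2/(1-r)^2$, and then $R\in(\beta_1,1)$ with $R^{-n}\le2$.

For $0\le t\le n$, write $P_t=p_{T-n+t}$ and $\pi_t=\|P_t\|^2$. Then $\pi_t\le4$ and $\pi_n=1$. Set $P_{n+1}=0$ and $\pi_{n+1}=0$. Let $x_0=\theta_{T-n-1}$ and $x_{t+1}=x_t-P_t$. Define

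$$F(x)=f(x)-\langle\nabla f(x_0),x\rangle.$$

The gradient $\nabla F(x_t)$ is minus the sum of the first $t$ vectors $y_l$ in the window. Parts (i) and (ii) of Lemma 3 therefore give, respectively, for $t\le s$,

$$\langle\nabla F(x_t),P_s\rangle=O_n(\delta),\qquad\langle P_t,P_s\rangle\ge r^{s-t}\pi_s-O_n(\delta). \tag{12}$$

Consider the point $x_{t+1}+rP_{t+1}=x_t-(P_t-rP_{t+1})$. Bound $F$ there from below by convexity at $x_{t+1}$, and from above by smoothness at $x_t$. By (12),

$$2\big(F(x_{t+1})-F(x_t)\big)\le\|P_t-rP_{t+1}\|^2+O_n(\delta)\le\pi_t-r^2\pi_{t+1}+O_n(\delta).$$

Put $S_k=\sum_{t=k}^n\pi_t$ and $V_k=\sum_{t=k}^nr^{t-k}\pi_t$. Summing from $k$ to $n$, and using $\pi_k\le V_k$, gives

$$2\big(F(x_{n+1})-F(x_k)\big)\le(1-r^2)S_k+V_k+O_n(\delta).$$

On the other hand, strong convexity and (12) give

$$2\kappa\big(F(x_{n+1})-F(x_k)\big)\ge\Big\|\sum_{t=k}^nP_t\Big\|^2-O_n(\delta)\ge\frac{1+r}{1-r}S_k-\frac{2}{1-r}V_k-O_n(\delta).$$

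Together, these yield $S_k\le MV_k+O_n(\delta)$ for $0\le k\le n$.

Now $S_k\ge1$, $\sum_kV_k\le S_0/(1-r)$ and $V_0\le4/(1-r)$. Summing over $k$, and then using the case $k=0$, we obtain

$$n+1\le\frac{MS_0}{1-r}+O_n(\delta)\le\frac{4M^2}{(1-r)^2}+O_n(\delta)\le n+O_n(\delta).$$

So $\delta$ is at least a positive constant depending only on $\beta_1,\beta_2,\kappa$. ∎

## APPENDIX F: PROOF OF THEOREM 5

Take $R=(1+\beta_1)/2$. Constants may depend on $\beta_1,\beta_2,\kappa,d$. Fix $t$ and write $h=\nabla f(\theta_{t-1})$. By Theorem 4(a), for $l\le t$,

$$\|g_l-h\|\le L\sum_{k=l}^{t-1}\|p_k\|+\|\xi_l\|\le CLR^{l-t}B_t.$$

Since $\sqrt{\beta_2}\le\beta_1<R$, we can sum these errors in both moving averages. For a suitable $\Gamma_t=CLB_t$, every coordinate satisfies

$$|m_{t,i}-(1-\beta_1^t)h_i|\le\tfrac{1-\beta_1}2\Gamma_t,\qquad\sqrt{v_{t,i}}\le|h_i|+\Gamma_t,\qquad L|p_{t,i}|\le\Gamma_t.$$

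Smoothness then gives

$$f(\theta_{t-1})-f(\theta_t)\ge\sum_i\big(h_ip_{t,i}-\tfrac12\Gamma_t|p_{t,i}|\big). \tag{13}$$

Define

$$\varphi(x)=\frac{(1-\beta_1)x^2}{8(2x+\varepsilon)}\quad(x>0),\qquad\Omega_t=\min\Big\{\frac{\Gamma_t}{L\lambda_t},\ \frac{2\Gamma_t}{\sqrt{1-\beta_2}\,\varepsilon}\Big\},$$

where the second entry is infinite if $\varepsilon=0$.

If $|h_i|\ge\Gamma_t$, then $m_{t,i}$ has the sign of $h_i$ and $|m_{t,i}|\ge(1-\beta_1)|h_i|/2$. The $i$-th term of (13) is then at least $2\lambda_t\varphi(|h_i|)$. If $|h_i|<\Gamma_t$, then $|u_{t,i}|\le\Omega_t$, and the term is at least $-2\lambda_t\Gamma_t\Omega_t$.

Put $X_t=C'\Gamma_t(1+\Omega_t)$. Since $\varepsilon\Omega_t\le2\Gamma_t/\sqrt{1-\beta_2}$, a large enough $C'\ge1$ ensures that $\varphi(x)\ge2d\,\Gamma_t\Omega_t$ for all $x\ge X_t$. Every step therefore falls into one of two cases.

1. If $\|h\|_\infty\ge X_t$, then $f(\theta_t)\le f(\theta_{t-1})-\lambda_t\varphi(\|h\|_\infty)$.
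2. Otherwise, $\|\theta_t-\theta_*\|\le2\sqrt d\,X_t/\mu$, and so $f(\theta_t)-f(\theta_*)\le2LdX_t^2/\mu^2$.

Under the hypotheses of (a), $X_t$ is bounded. Hence $f(\theta_t)$ is bounded, and so is $\theta_t$.

Under those of (b), $R^{-t}\lambda_t$ is eventually increasing and tends to infinity. Thus $B_t=\lambda_t\sqrt d$ and $X_t\le CL\lambda_t$ for large $t$. If Case 2 occurs infinitely often, then, since $f$ decreases at all other steps,

$$\limsup_t\big(f(\theta_t)-f(\theta_*)\big)\le CL\big(\lim_t\lambda_t\big)^2.$$

Strong convexity then gives the claim. Otherwise, $f(\theta_t)$ is eventually decreasing and the decrements in Case 1 are summable. Since $\sum_t\lambda_t=\infty$, the gradients tend to zero along a subsequence. Hence $f(\theta_t)\to f(\theta_*)$, and so $\theta_t\to\theta_*$. ∎
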